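# The Price of Strength: Optimal Rates for Learning from Continuous Weak Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson, Jegelka and Sra showed that weak labels can accelerate learning from $n$ strong labels to the rate $\widetilde O(1/n)$. If the weak labels are continuous and learnable at rate $1/\sqrt m$, their theorem asks for $m=n^4$ of them. We determine the optimal exponents for Hölder feature maps and smooth losses. In their example, $n^{3/2}$ weak labels are necessary for every learner, and they suffice when $n^2$ unlabeled inputs are available. Without unlabeled inputs the threshold is $n^2$. A frozen feature map can reach the smaller threshold only by being polynomially suboptimal in mean square on the weak task, and we find the whole trade-off. We also find the optimal intermediate rates, which require fine-tuning.

## 1 Introduction

When labels for a task are scarce, it is common to learn a feature map from cheaper "weak" labels and then fit a small model on top of it. Robinson, Jegelka and Sra [1] analyzed this procedure under the central condition. Suppose that $m$ weak labels determine the feature map up to mean absolute error $m^{-\alpha}$. For continuous weak labels, they bound the excess risk on the strong task by
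$$\widetilde O\big(1/n+m^{-\alpha/2}\big).$$
They give no lower bound, and their analysis sees the feature map only through its error on the weak task. This leaves a question:

> *How many weak labels does a fast rate require, and is the best weak predictor the right one to transfer?*

We answer it when the feature map is $s$-Hölder on $[0,1]^D$, so that $\alpha=s/D$. The running example of [1] is $\alpha=1/2$, which occurs for instance at $s=2$, $D=4$. With $m=n^\beta$ and $\beta\ge1$, the excess risk in that case is $n^{-\min\{1,\gamma\}+o(1)}$, where $\gamma$ is as follows.

| Learner | $\gamma$ | Weak labels for a fast rate |
|---|---|---|
| Guarantee in [1] | $\beta/4$ | $n^4$ |
| Best instance of the algorithm of [1] | $\beta/2$ | $n^2$ |
| Best learner, no unlabeled inputs | $(1+\beta)/3$ | $n^2$ |
| Best frozen features, at least $n^2$ unlabeled inputs | $2\beta/3$ | $n^{3/2}$ |
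| Best learner, at least $n^2$ unlabeled inputs | $(1+2\beta)/4$ | $n^{3/2}$ |

Each of the last four rows is both an upper and a lower bound. Going from $n^4$ to $n^2$ only takes a tighter analysis. Our main subject is what happens beyond that point.

The strong risk is linear in the bias of the feature map but quadratic in its random fluctuations. It therefore pays to accept more variance in exchange for less bias. The weak labels in [1] are noiseless, so it is not obvious that anything limits this exchange. We show that the part of the feature map left unresolved by the sample acts as noise, and sets the limit.

Our contributions are these:

- We determine the minimax exponent in terms of the numbers of strong labels, weak labels and unlabeled inputs, for all $\alpha\le1/2$ and $D\ge3$. The threshold for a fast rate is $m=n^{1/\theta}$, where
$$\theta=\frac{\alpha(1+2\alpha)}{1+\alpha}.$$
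- We find the optimal trade-off between weak mean squared error and strong excess risk. Given enough unlabeled inputs, every frozen feature map that is rate-optimal for the former is polynomially suboptimal for the latter.
- We show that unlabeled inputs are necessary for this gain, even when the input density lies between $1/2$ and $2$.

## 2 Weakly Supervised Learning with Continuous Labels

Fix $D\ge3$ and $0<s\le D/2$, and put $\alpha=s/D$. Let $\mathcal G$ be the unit Hölder ball on $\mathcal X=[0,1]^D$. Its members have all derivatives of order less than $s$ bounded by $1$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $1$.

The input $X$ has an unknown density $p$ with values in $[1/2,2]$. The weak label is $W=g_0(X)$ for an unknown $g_0\in\mathcal G$. This is the case of [1] in which the feature is an estimate of the weak label. The learner receives $n$ independent pairs $(X,Y)$ and $N$ further independent inputs, of which $m$ carry weak labels. We assume $n\le m\le N$. The data of [1] correspond to $N=m$.

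A strong predictor $f\in\mathcal F$ maps an input $x$ and a feature $z\in[-2,2]$ to a prediction. Write $\ell_f(x,z,y)=\ell(f(x,z),y)$ and $R_f(g)=\mathbb E\,\ell_f(X,g(X),Y)$.

**Definition 1 (Regular problem).** A problem is *regular* if $\mathcal F$ is parameterized by a bounded subset of $\mathbb R^d$, and $\ell_f$ is uniformly bounded, uniformly Lipschitz in $f$, and has uniformly bounded first and second derivatives in $z$. Fix $\eta>0$. A distribution as above is *admissible* if it satisfies the central condition: for some $f^*\in\mathcal F$ and all $f\in\mathcal F$,
$$\mathbb E\,e^{-\eta\Delta_f}\le1,\qquad \Delta_f=\ell_f(X,W,Y)-\ell_{f^*}(X,W,Y).$$

As in [1], the excess risk of a predictor $h$ is $\mathcal E(h)=\mathbb E\,\ell(h(X),Y)-R_{f^*}(g_0)$. Our one substantive addition to the assumptions of [1] on the strong task is the bound on the second derivative. All our lower bounds use a single example.

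**Definition 2 (Offset problem).** In the *offset problem*, $\ell$ is the square loss, $|Y|\le1$, and $\mathcal F=\{(x,z)\mapsto z+a:|a|\le1\}$.

This problem is regular. If $a^*$ is the best offset, then $\mathbb E\Delta_a\ge(a-a^*)^2$ and $|\Delta_a|\le6|a-a^*|$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, the central condition always holds with $\eta=1/36$.

A learner is *frozen* if it returns $\hat f(\cdot,\hat g(\cdot))$ with $\hat f\in\mathcal F$ and with $\hat g:\mathcal X\to[-2,2]$ computed without the strong sample. It is *proper* if in addition $\hat g\in\mathcal G$. The meta-algorithm of [1] is proper. An *unrestricted* learner may return any bounded predictor.

Norms and inner products refer to Lebesgue measure, and $\|\cdot\|$ is the $L_2$ norm. Constants $c,C>0$ may depend on $s,D,\eta$ and the problem, but not on the sample sizes or the distribution. Throughout, $n$ is sufficiently large. For convenience $n$ and $m$ are even.

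### 2.1 A debiased transfer algorithm

Let $\mathcal P$ be the polynomials of degree less than $s$. Let $V_i$ be the space of functions that agree with a member of $\mathcal P$ on each of the $M_i=2^{iD}$ dyadic cubes of side $2^{-i}$, and let $\Pi_i$ be the orthogonal projection onto $V_i$. Write $[\,\cdot\,]$ for clipping to $[-2,2]$. Fix a $1/n$-net $\mathcal F_n\subseteq\mathcal F$ of size at most $Cn^d$.

**Algorithm 1.** The parameters are an integer $M\in[m,N]$ and step sizes $\tau_i\ge0$, finitely many of them nonzero. Let $i_0$ be the least $i$ with $M_i\ge M$, and let $K(x,x')$ be the kernel of $K=\sum_i\tau_i\Pi_i$.

1. Choose a pilot $\tilde g\in\mathcal G$ that fits the first $m/2$ weak examples exactly.
2. Pool the other $m/2$ weak examples, indexed by $S$, with $M-m$ unlabeled inputs. From these $J=M-m/2$ inputs compute the local polynomial weights $w_1,\dots,w_J\in V_{i_0}$ of Lemma B.1.
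3. Set
$$\hat g=\Big[\tilde g+\frac J{|S|}\sum_{j\in S}\big(W_j-\tilde g(X_j)\big)w_j\Big].$$
4. On the first half of the strong sample, compute for each $f\in\mathcal F_n$ the smoothed gradient
$$u_f=\frac2n\sum_{l\le n/2}K(\cdot,X_l)\,\partial_z\ell_f(X_l,\hat g(X_l),Y_l).$$
5. Let $\hat f\in\mathcal F_n$ minimize the empirical loss of $f(\cdot,[\hat g-u_f])$ on the second half. Return $\hat h=\hat f(\cdot,[\hat g-2u_{\hat f}])$.

Step 3 deliberately overshoots each observed residual. On average, it behaves as if the entire pool had been labeled. When $K=0$ the learner is frozen, and steps 4 and 5 reduce to empirical risk minimization.

## 3 Minimax Excess Risk Analysis

For the running example, our result reads as follows.

**Theorem 3 (Informal).** *If $\alpha=1/2$, the minimax excess risk is*
$$\frac1n+\frac1{m^{1/2}n^{1/4}}+\frac1{(Nn)^{1/3}}.$$
*Given enough unlabeled inputs, the best frozen feature map with weak mean squared error $v\in[m^{-1},m^{-2/3}]$ has strong excess risk $1/n+1/(m\sqrt v)$.*

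The argument has four steps, whose proofs are in Appendix A.

1. Bound the bias and variance of $\hat g$ (Proposition 4).
2. Convert these bounds into a bound on the strong risk (Proposition 5).
3. Show that weak labels cannot reduce the bias more cheaply (Proposition 7).
4. Show that the unlabeled inputs are needed (Proposition 8).

### 3.1 Upper bounds

Put $\bar M=m^{(1+2\alpha)/(1+\alpha)}$, so that $\bar M^{-\alpha}=\bar Mm^{-1-2\alpha}=m^{-\theta}$.

**Proposition 4 (Debiased features).** *If $m\le M\le\min\{N,\bar M\}$, then*
$$\mathbb E\|\hat g-g_0\|_1\le Cm^{-\alpha},\qquad \mathbb E\|\hat g-g_0\|^2\le CMm^{-1-2\alpha}.$$
*Moreover, $\hat g-g_0=\zeta+\sum_{i\ge i_0}b_i$, where $b_i\in V_i$ and $\mathbb E\|b_i\|^2\le CM_i^{-2\alpha}$. For any nonrandom family of $O(m^d)$ uniformly bounded functions $q$,*
$$\mathbb E\max_q|\langle q,\zeta\rangle|\le CMm^{-1-2\alpha}+Cm^{-2\alpha}\log^2m.$$

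In absolute error, which is the weak loss used in [1], $\hat g$ has the same rate as the pilot. A bound in terms of that rate alone cannot detect the improvement.

For the strong stage, define
$$q_f(x)=p(x)\,\mathbb E[\partial_z\ell_f(X,W,Y)\mid X=x],\qquad\Gamma_f=\langle q_f,Kq_f\rangle,\qquad\kappa=\Big(\sum_i\tau_iM_i^{1/2}\Big)^2.$$

**Proposition 5 (Strong stage).** *There is a constant $\tau_*>0$ such that, if $\sum_i\tau_i\le\tau_*$, then*
$$\mathbb E[\mathcal E(\hat h)\mid\hat g]\le C\Big\{\frac{(1+\kappa)\log n}n+\|\hat g-g_0\|^2+\max_{f\in\mathcal F_n}\Big(|\langle q_f,\hat g-g_0\rangle|-\frac{\Gamma_f}{20}\Big)_+\Big\}.$$
*This holds for any $\hat g:\mathcal X\to[-2,2]$ that is independent of the strong sample.*

With $K=0$ the bound is $O(n^{-1}\log n+\|\hat g-g_0\|_1)$, which removes the square root in [1]. The subtracted term is the benefit of fine-tuning. Bias at a given scale is harmful only if $q_f$ has energy at that scale, and in that case a gradient step lowers the risk.

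### 3.2 Lower bounds

Consider the offset problem with $Y\in\{-1,1\}$ and $\mu(x)=\mathbb E[Y\mid X=x]$. Place a prior on $(p,g_0,\mu)$ under which $\int p\mu=0$, and let
$$r=\mathbb E[\,p\mu\mid\text{data}\,].$$
For a frozen learner, we leave the strong sample out of this conditioning. This amounts to setting $n=0$ in Propositions 7 and 8.

**Lemma 6.** *Every learner has Bayes excess risk*
$$\mathbb E\,\mathcal E(\hat h)\ge2\,\mathbb E\!\int pg_0\mu-\mathbb E\|g_0\|_\infty^2-2\,\mathbb E\|r\|^2.$$
*For a frozen learner, $\mathbb E\|r\|^2$ may also be replaced by $\mathbb E\langle r,\hat g\rangle$.*

We therefore want $\mu$ to be correlated with $g_0$ but hard to predict from the data. We give $g_0$ and $\mu$ about $M$ bumps with shared random signs. A single noiseless label would reveal the sign of its bump, so we hide the bumps under a second, coarser random function.

**Proposition 7 (Two-scale prior).** *Let $n\ge0$, $M\ge m$ and $0<t\le1/2$, and put $\mathcal I=(m/M)^{1+2\alpha}+t^2n/M$. There is a prior with $p\equiv1$, $\int\mu=0$ and $\|g_0\|_\infty\le Cm^{-\alpha}$ such that*
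$$\mathbb E\!\int pg_0\mu\ge ctM^{-\alpha},\qquad\mathbb E\|r\|^2\le Ct^2\mathcal I,\qquad\mathbb E\sup_{g\in\mathcal G}\langle r,g\rangle\le CtM^{-\alpha}\sqrt{\mathcal I}.$$

Without the coarse function, the first term of $\mathcal I$ would be $m/M$. The extra factor $(m/M)^{2\alpha}$ is what makes the bound sharp.

The second prior hides the signs of $\mu$ in the input density.

**Proposition 8 (Unknown density).** *Let $k\ge1$ be an integer, $0\le n\le N$, $M\ge(2N)^{1+1/k}$ and $0<t\le1/2$. There is a prior with $\int p\mu=0$ and $\|g_0\|_\infty\le CM^{-\alpha}$ such that*
$$\mathbb E\!\int pg_0\mu\ge c_ktM^{-\alpha},\qquad\mathbb E\|r\|^2\le C_k\,t^2(1+t^2n)/M.$$
*This holds even if every input has a weak label.*

### 3.3 The optimal rates

Define
$$\phi_n(M)=\min\Big\{M^{-\alpha},\big(M^{1-4\alpha}/n\big)^{1/3}\Big\},\qquad\Phi_n(M)=\max_{M'\ge M}\phi_n(M').$$
Let $M_*$ be the unique solution of $\Phi_n(M)=Mm^{-1-2\alpha}$.

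**Theorem 9 (Main result).** *Let $n\le m\le N$ and $m^{-2\alpha}\le v\le m^{-\theta}$, and let $C_1$ be any sufficiently large constant. Consider the following classes of learners and rates.*

| | Learners | Rate |
|---|---|---|
| (a) | proper | $1/n+m^{-\alpha}$ |
| (b) | frozen | $1/n+m^{-\theta}+N^{-\alpha}$ |
| (c) | frozen, with worst-case $\mathbb E\lVert\hat g-g_0\rVert^2\le C_1v$ | $1/n+(vm^{1+2\alpha})^{-\alpha}+N^{-\alpha}$ |
| (d) | unrestricted | $1/n+\Phi_n(M_*)+\Phi_n(N)$ |

1. *For every regular problem, each class contains a learner whose expected excess risk is at most $C\log^3n$ times the rate, for all admissible distributions. In (a)–(c), the only logarithm needed is a factor $\log n$ on the first term.*
2. *For the offset problem and any $\epsilon>0$, every learner in the class has worst-case expected excess risk at least $c_\epsilon$ times the rate, with the third term multiplied by $N^{-\epsilon}$. The first two terms are lower bounds even if $X$ is known to be uniform.*

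When $\alpha=1/2$, we have $\Phi_n(M)=\min\{M^{-1/2},(Mn)^{-1/3}\}$ and $\Phi_n(M_*)=\min\{m^{-2/3},m^{-1/2}n^{-1/4}\}$. In each minimum the second entry is the smaller, unless both are at most $1/n$. This gives Theorem 3 and the table in the introduction.

**Corollary 10 (Threshold for fast rates).** *Let $m\asymp n^\beta$ and $N\asymp n^{\beta'}$ with $1\le\beta\le\beta'$. The rate $\widetilde O(1/n)$ is attainable for every regular problem if and only if*
$$\beta\ge\frac{1+\alpha}{\alpha(1+2\alpha)}\qquad\text{and}\qquad\beta'\ge\frac1\alpha.$$

## 4 Related Work

**Weak supervision and transfer.** The model is from [1], and the central condition is from van Erven et al. [2]. Later risk bounds treat surrogate responses [3], kernel regression on predicted features [4], black-box transfer [5] and two-stage M-estimation [6]. Li, Sen and Adlam [7] optimize a linear representation for downstream risk, and Nwemadji, Loureiro and Barbier [8] show that more pre-training can slow fine-tuning. We know of no earlier minimax threshold for the model of [1], and of no sharp trade-off like Theorem 9(c) that holds for all weak learners.

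**Estimated covariates.** It is well known that a second stage averages out the variance of a first stage but inherits its bias; see Mammen, Rothe and Schienle [9]. Gu et al. [10] prove a sharp bound of this type for a linear coefficient in a semiparametric model. Foster and Syrgkanis [11] obtain second-order bounds under orthogonality, with the risk evaluated at the true nuisance. In our setting the estimated feature is also used at test time, and orthogonality is not assumed.

**Bias and variance.** Low [12] and Derumigny and Schmidt-Hieber [13] prove that bias and variance must be traded in models with observation noise. Our weak labels have none. The idea that a random regression function can imitate noise appears in variance estimation [14].

**Borrowed techniques.** Lemma B.1 is a dyadic version of the recovery method of Krieg, Novak and Sonnleitner [15]. Step 3 applies the difference estimator of survey sampling [16] to that method; the same device underlies prediction-powered inference [17]. Aligning a large residual with small bumps follows the regret lower bound of Rakhlin, Sridharan and Tsybakov [18]. Their rate $n^{-\alpha/(1-\alpha)}$ is the value at which the two branches of $\phi_n$ meet. Proposition 8 adapts polynomial moment matching, as used in support size estimation [19].

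## 5 Discussion

The theorem separates three ways to improve on [1]. A tighter analysis of their algorithm reaches $m^{-\alpha}$ and can go no further. Debiasing with unlabeled inputs reaches $m^{-\theta}$ and lowers the threshold for a fast rate. Fine-tuning can improve the intermediate rates but does not move that threshold.

Our bounds are in expectation, and they leave gaps of $\log^3n$ and $N^\epsilon$. Algorithm 1 knows $s$, and we make no claim about its running time. The condition $D\ge3$ is used once, to integrate $|y|^{-2}$ in Proposition 7. We have not determined the rates for $D\le2$ or $\alpha>1/2$.

## A Proofs for Section 3

We use three elementary facts.

- The kernel of $\Pi_i$ is bounded by $CM_i$, and vanishes unless both arguments lie in the same cube of side $2^{-i}$.
- By Taylor's theorem, $\|g-\Pi_ig\|\le CM_i^{-\alpha}$ for $g\in2\mathcal G$.
- Since $|g_0|\le1$, every function $g$ satisfies, pointwise,
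$$|[g]-g_0|\le|g-g_0|,\qquad|[g]-g|\le|g-g_0|^2.\tag{1}$$

### Proof of Proposition 4

Let $e=g_0-\tilde g\in2\mathcal G$. It vanishes at the pilot inputs, so Lemma B.1, applied to those inputs, gives
$$\sup_x\mathbb E\,e(x)^2\le Cm^{-2\alpha},\qquad\mathbb E\|e\|_\infty\le C(\log m/m)^\alpha.\tag{2}$$
The pool is independent of $e$. By exchangeability, we may regard $S$ as a uniformly random subset of the pool of size $m/2$, independent of the inputs. Put
$$T=\frac J{|S|}\sum_{j\in S}e(X_j)w_j,\qquad A=\sum_{j\le J}e(X_j)w_j.$$
Average over $S$, using $\sum_j|w_j|\le C$, Cauchy–Schwarz and (2). This gives
$$\mathbb E|T(x)|\le\mathbb E\sum_{j\le J}|w_j(x)||e(X_j)|\le Cm^{-\alpha},$$
$$\mathbb E\,T(x)^2\le\frac{CJ}{|S|}\,\mathbb E\sum_{j\le J}|w_j(x)|\,e(X_j)^2\le CMm^{-1-2\alpha}.$$
The error before clipping is $T-e$, so the first two claims follow from (1) and (2).

Set $b_{i_0}=\Pi_{i_0}(A-e)$ and $b_i=-(\Pi_i-\Pi_{i-1})e$ for $i>i_0$. Since $A\in V_{i_0}$, these sum to $A-e$. Lemma B.1 gives $\mathbb E\|b_{i_0}\|^2\le CJ^{-2\alpha}\le CM_{i_0}^{-2\alpha}$, and the Taylor bound handles $i>i_0$.

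The remainder $\zeta$ is $T-A$ plus the clipping error. By (1), the clipping error has expected $L_1$ norm at most $CMm^{-1-2\alpha}$.

Now condition on $e$ and the pool. Then $\langle q,T-A\rangle$ is the error of the mean of $m/2$ draws without replacement from the numbers $Je(X_j)\langle q,w_j\rangle$. By Lemma B.1(i), these numbers are bounded by $CJ\|e\|_\infty\|\rho\|_\infty^D$. Hoeffding's inequality holds for sampling without replacement, so a union bound gives
$$\mathbb E\max_q|\langle q,T-A\rangle|\le C\sqrt{\frac{\log m}m}\;\mathbb E\|e\|_\infty\cdot J\,\mathbb E\|\rho\|_\infty^D\le Cm^{-\alpha-1/2}\log^{\alpha+3/2}m.$$
Here we used $J\le m^2$. The claim follows because $\alpha\le1/2$. ∎

### Proof of Proposition 5

Condition on $\hat g$, and write $\tau=\sum_i\tau_i\le1$. For $\lambda>0$, let $\varepsilon$ be the expression in braces with $\log n+\lambda$ in place of $\log n$. We show that $\mathcal E(\hat h)\le C\varepsilon$ with probability at least $1-Ce^{-\lambda}$; integrating over $\lambda$ then proves the result. Each concentration bound below holds simultaneously over $\mathcal F_n$ with that probability.

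*The gradient step.* We have
$$\|Kq_f\|^2\le\tau\Gamma_f,\qquad\|Kq_f\|_\infty\le C,\qquad\sup_x\|K(\cdot,x)\|^2\le C\kappa.$$
Also $\mathbb Eu_f=K(q_f+q_f')$ with $\|q_f'\|\le C\|\hat g-g_0\|$, because $\partial_z\ell_f$ is Lipschitz in $z$. The bounded differences inequality gives $\|u_f-\mathbb Eu_f\|^2\le C\varepsilon$. Hence
$$\|\hat g-ju_f-g_0\|^2\le C\tau\Gamma_f+C\varepsilon\qquad(j=1,2).\tag{3}$$

Next, $\langle q_f,u_f\rangle$ is an average of bounded independent variables with variance at most $C\Gamma_f$ and mean $\Gamma_f+\langle Kq_f,q_f'\rangle$. By Bernstein's inequality,
$$|\langle q_f,u_f\rangle-\Gamma_f|\le C\sqrt{\Gamma_f\varepsilon}+C\varepsilon\le\Gamma_f/80+C\varepsilon.$$
Taylor's theorem and (1) give, for any $g$,
$$|R_f([g])-R_f(g_0)-\langle q_f,g-g_0\rangle|\le C\|g-g_0\|^2.$$
Apply this to $g=\hat g-ju_f$, and recall that $|\langle q_f,\hat g-g_0\rangle|\le\Gamma_f/20+\varepsilon$. If $\tau_*$ is small enough, then
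$$\big|R_f([\hat g-ju_f])-R_f(g_0)+j\Gamma_f\big|\le\Gamma_f/10+C\varepsilon\qquad(j=1,2).\tag{4}$$

*The selection step.* Write $E_f=\mathbb E\Delta_f$. Since $\Delta_f$ is bounded, $e^{-\eta\Delta_f}\ge1-\eta\Delta_f+c\Delta_f^2$. The central condition therefore implies $\mathbb E\Delta_f^2\le CE_f$.

Condition on the first half of the strong sample, and let
$$Z_f=\ell_f\big(X,[\hat g-u_f](X),Y\big)-\ell_{f^*}(X,W,Y).$$
By (3), $\mathbb EZ_f^2\le C(E_f+\Gamma_f+\varepsilon)$. By Bernstein's inequality and (4), the empirical mean of $Z_f$ on the second half satisfies
$$|\bar Z_f-(E_f-\Gamma_f)|\le(E_f+\Gamma_f)/5+C\varepsilon.$$
The net point nearest to $f^*$ has $E_f\le C/n$, and so has $\bar Z_f\le C\varepsilon$. Thus $\bar Z_{\hat f}\le C\varepsilon$, which gives $E_{\hat f}\le\frac32\Gamma_{\hat f}+C\varepsilon$. Finally, (4) with $j=2$ yields
$$\mathcal E(\hat h)\le E_{\hat f}-\tfrac{19}{10}\Gamma_{\hat f}+C\varepsilon\le C\varepsilon.\qquad∎$$

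### Proof of Lemma 6

The best offset is at least as good as $a=0$, so
$$\mathcal E(\hat h)\ge\int p\,\big(\hat h^2-2\hat h\mu+2g_0\mu-g_0^2\big).$$
Conditioning on the data gives $\mathbb E\int p\mu\hat h=\mathbb E\langle r,\hat h\rangle$.

For a frozen learner, $\hat h=\hat g+\hat a$, and both $p\mu$ and $r$ integrate to zero. So even when $r$ omits the strong sample,
$$\mathbb E\!\int p\mu\hat h=\mathbb E\langle r,\hat g\rangle=\mathbb E\langle r,\hat h\rangle.$$
The first claim follows from $p\hat h^2-2r\hat h\ge\hat h^2/2-2r\hat h\ge-2r^2$. The second follows by dropping $p\hat h^2$. ∎

### Proof of Proposition 7

For a cube $Q$, let $x_Q$ be the coordinates of $x$ after rescaling $Q$ to $[0,1]^D$. Fix smooth functions $\psi$ and $\varphi$, bounded by $1$ and compactly supported in $(0,1)^D$, such that:

- $\psi=1$ on $[1/4,3/4]^D$;
- $\varphi$ is nonzero, supported in $\{y_1<1/2\}$, and orthogonal to $\mathcal P$.

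A multiple of a derivative of order $\lceil s\rceil$ of a bump function serves as $\varphi$. Write $\varphi_I(x)=\varphi(x_I)$.

*The prior.* Let $1/H=\lceil m^{1/D}\rceil$ and $H/\delta=4\lceil(M/m)^{1/D}\rceil$, so that $H^D\asymp1/m$ and $\delta^D\asymp1/M$. Partition $\mathcal X$ into coarse cubes $Q$ of side $H$. Tile the central part $\{x_Q\in[1/4,3/4]^D\}$ of each by fine cubes $I$ of side $\delta$.

Take independent uniform signs $\sigma_I$. Independently, take variables $\xi_{Q,\nu}$, for $\nu\in\mathbb N_0^D$, that are i.i.d. with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Define $U_Q(y)=\sum_\nu\xi_{Q,\nu}(y/2)^\nu$ and
$$g_0(x)=c_0\Big(H^s\sum_Q(\psi U_Q)(x_Q)+\delta^s\sum_I\sigma_I\varphi_I(x)\Big),\qquad\mu=t\sum_I\sigma_I\varphi_I.$$
Each derivative of $U_Q$ is bounded on $[0,1]^D$ by a nonrandom constant. Within each sum the supports are disjoint. Hence $g_0\in\mathcal G$ for a small constant $c_0$, and $\|g_0\|_\infty\le Cm^{-\alpha}$. Also
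$$\mathbb E\!\int g_0\mu=c_0t\delta^s2^{-D}\|\varphi\|^2\ge ctM^{-\alpha}.$$

Let $\bar\sigma_I=\mathbb E[\sigma_I\mid\text{data}]$, so that $r=t\sum_I\bar\sigma_I\varphi_I$. Orthogonality to $\mathcal P$ gives $|\langle g,\varphi_I\rangle|\le C\delta^{s+D}$ for $g\in\mathcal G$. Both remaining claims therefore follow from
$$\mathbb E\bar\sigma_I^2\le C\mathcal I.\tag{5}$$

*Reduction to Hellinger distance.* Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products and does not increase under measurable maps. Condition on all inputs and all other signs, and let $P_\pm$ be the laws of the labels given $\sigma_I=\pm1$. By Jensen's inequality,
$$\mathbb E\bar\sigma_I^2\le\mathbb E\int\frac{(dP_+-dP_-)^2}{2(dP_++dP_-)}\le\mathbb E\,d_H^2(P_+,P_-).$$
Under $P_\pm$ the weak and strong labels are independent. A strong label contributes at most $2t^2$ if its input lies in $I$, and nothing otherwise. So the strong labels contribute at most $Ct^2n/M$ in expectation.

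*The weak labels.* Let $Q\supset I$, and write $y_j=(X_j)_Q$ for the weakly labeled inputs in $Q$. These are almost surely distinct. Define the polynomials
$$L_i(y)=\prod_{j\ne i:\,X_j\in Q}\frac{(y-y_j)\cdot(y_i-y_j)}{|y_i-y_j|^2},\qquad L=\sum_{i:\,X_i\in I}\varphi_I(X_i)L_i.$$
Then $(\psi L)(y_j)=\varphi_I(X_j)$ at every weakly labeled input in $Q$. Consequently, changing $\sigma_I$ from $-1$ to $1$ has exactly the same effect on the weak labels as adding $2(\delta/H)^sL$ to $U_Q$. The latter change shifts finitely many of the $\xi_{Q,\nu}$.

Let $\|\cdot\|_*$ be the $\ell_1$ norm of the coefficients of a polynomial in the basis $(y/2)^\nu$. The square root of the density of $\xi_{Q,\nu}$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L_2$ norm $\pi^2/4$. Shifting one coefficient by $z$ therefore costs at most $\pi^2z^2/4$ in $d_H^2$. So the weak labels contribute at most
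$$\pi^2(\delta/H)^{2s}\|L\|_*^2.$$

The norm $\|\cdot\|_*$ is submultiplicative, and each factor of $L_i$ has norm at most $3\sqrt D/|y_i-y_j|$. If $Q$ contains $k\ge1$ weakly labeled inputs, then $L$ has at most $k\le2^{k-1}$ terms. By Cauchy–Schwarz,
$$\|L\|_*^2\le\sum_{i:\,X_i\in I}\ \prod_{j\ne i:\,X_j\in Q}\frac{18D}{|y_i-y_j|^2}.$$
Given $X_i$, the other inputs are independent. Hence
$$\mathbb E\|L\|_*^2\le m\delta^D\Big(1+18DH^D\sup_{y'}\int_{[0,1]^D}\frac{dy}{|y-y'|^2}\Big)^{m-1}\le Cm\delta^D,$$
because the integral is bounded for $D\ge3$ and $mH^D\le1$. The weak labels thus contribute at most $C(\delta/H)^{2s}m\delta^D\le C(m/M)^{1+2\alpha}$ in expectation. This proves (5). ∎

### Proof of Proposition 8

Let $\omega$ be uniform on $[1/2,3/2]$. The constant function $1$ is not in the span of $\omega,\dots,\omega^k$. Rescaling its residual after projection onto that span gives a polynomial $\chi$ with
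$$|\chi(\omega)|\le\tfrac12,\qquad\mathbb E\chi(\omega)>0,\qquad\mathbb E[\chi(\omega)\omega^j]=0\quad(1\le j\le k).\tag{6}$$

Partition $\mathcal X$ into cubes $I$ of side $\delta=1/\lceil M^{1/D}\rceil$. Draw independent uniform signs $\sigma_I$ and independent copies $\omega_I$ of $\omega$. Let $p=\omega_I$ on the left half of $I$, which contains the support of $\varphi_I$, and let $p=2-\omega_I$ on the right half. Every cube then has probability $\delta^D$. Set
$$g_0=c_0\delta^s\sum_I\sigma_I\varphi_I,\qquad\mu=t\sum_I\sigma_I\frac{\chi(\omega_I)}{\omega_I}\varphi_I.$$
Then $g_0\in\mathcal G$, $|\mu|\le t$, and $p\mu=t\sum_I\sigma_I\chi(\omega_I)\varphi_I$ integrates to zero. Moreover,
$$\mathbb E\!\int pg_0\mu=c_0t\delta^s\|\varphi\|^2\,\mathbb E\chi(\omega)\ge c_ktM^{-\alpha}.$$

Reveal the weak labels of all $N+n\le2N$ inputs. This can only increase $\mathbb E\|r\|^2$. The posterior factorizes over the cubes. Consider a cube with $i$ inputs in its left half and $j$ in its right half, where $i+j\le k$.

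First ignore the strong labels. Then $\sigma_I$ and $\omega_I$ are conditionally independent, and $\omega_I$ has density proportional to $\omega^i(2-\omega)^j$. If $i=0$, the sign $\sigma_I$ is still uniform. If $i\ge1$, then $\chi(\omega_I)$ has conditional mean zero by (6). In both cases, $\sigma_I\chi(\omega_I)$ has conditional mean zero.

The strong labels in $I$ reweight this posterior by $\prod_l(1+Y_l\mu(X_l))$. This factor is at least $2^{-k}$ and is within $2^kt$ of $1$. So the posterior mean of $\sigma_I\chi(\omega_I)$ is at most $4^kt$ in absolute value. It is zero if $I$ contains no strong example.

A cube contains a strong example with probability at most $n/M$. It contains more than $k$ inputs with probability at most $(2N/M)^{k+1}\le1/M$. Therefore $\mathbb E\|r\|^2\le t^2(16^kt^2n+1)/M$. ∎

### Proof of Theorem 9

For $M\ge n$ we have $M^{-4\alpha/3}\le\phi_n(M)\le\Phi_n(M)\le M^{-\alpha}$. Comparing with $Mm^{-1-2\alpha}$ shows that $m^{(1+2\alpha)/(1+4\alpha/3)}\le M_*\le\bar M$. Hence, for some $c>0$,
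$$m^{-\theta}\ge\Phi_n(M_*)\ge m^{-2\alpha+c}.\tag{7}$$
Terms of order $m^{-2\alpha}\log^2m$ are therefore negligible in all four rates. Also, $M^\alpha\phi_n(M)$ is nondecreasing, so
$$\Phi_n(\lambda M)\ge\lambda^{-\alpha}\Phi_n(M)\qquad(\lambda\ge1).\tag{8}$$

**Upper bounds for (a)–(c).** Take $K=0$. For (a), apply Proposition 5 to the pilot $\tilde g$ and use (2). For $m\le M\le\min\{N,\bar M\}$, Propositions 4 and 5 give
$$\mathbb E\,\mathcal E(\hat h)\le C\big(n^{-1}\log n+M^{-\alpha}\big),$$
since $Mm^{-1-2\alpha}\le M^{-\alpha}$. Choosing $M=\lfloor\min\{N,vm^{1+2\alpha}\}\rfloor$ proves (c). The case $v=m^{-\theta}$ proves (b).

**Upper bound for (d).** Take $M=\lfloor\min\{N,M_*\}\rfloor$, so that $Mm^{-1-2\alpha}\le\Phi_n(M)$. Call a level $i\ge i_0$ *active* if $M_i^{1-\alpha}\le n$. There are $O(\log n)$ active levels. Put
$$\tau_i=\lambda\big(nM_i^{-1-2\alpha}\big)^{1/3}$$
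on the active levels, and $\tau_i=0$ elsewhere. Since $M_{i_0}\ge n$, a small constant $\lambda$ ensures $\sum_i\tau_i\le\tau_*$.

On an active level, $\tau_i^2M_i/n=\lambda^2\phi_n(M_i)$ and $M_i^{-2\alpha}/\tau_i=\phi_n(M_i)/\lambda$. The first identity gives $\kappa/n\le C\Phi_n(M)\log^2n$. Moreover,
$$|\langle q_f,b_i\rangle|\le\|\Pi_iq_f\|\,\|b_i\|\le\frac{\tau_i}{20}\|\Pi_iq_f\|^2+\frac5{\tau_i}\|b_i\|^2.$$
Summed over the active levels, the first terms equal $\Gamma_f/20$, and the second terms have expectation at most $C\Phi_n(M)\log n$.

On the inactive levels $i\ge i_0$ we have $\phi_n(M_i)=M_i^{-\alpha}$. The bounds $|\langle q_f,b_i\rangle|\le C\|b_i\|$ for these levels thus sum in expectation to at most $C\Phi_n(M)$. Propositions 4 and 5 now give
$$\mathbb E\,\mathcal E(\hat h)\le C\big(1/n+\Phi_n(M)\big)\log^3n.$$
By (8), $\Phi_n(M)\le C(\Phi_n(M_*)+\Phi_n(N))$.

**Lower bounds.** It suffices to treat each term separately.

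*The term $1/n$.* Take $p\equiv1$, $g_0=0$ and $\mu\equiv\pm1/(4\sqrt n)$. Then $\mathcal E(h)=\|h-\mu\|^2$, and Le Cam's two-point bound gives $c/n$.

*The second term in (a).* Apply Lemma 6 and Proposition 7 with $n=0$, $t=1/2$ and $M=Bm$. Since $\hat g\in\mathcal G$,
$$\mathbb E\,\mathcal E(\hat h)\ge\big(c-CB^{-1/2}\big)M^{-\alpha}-Cm^{-2\alpha}.\tag{9}$$
Now take $B$ to be a large constant.

*The second term in (c).* Use the same prior with $M=Bvm^{1+2\alpha}$. The constraint on $\hat g$ and the bound $\|g_0\|_\infty^2\le Cv$ give $\mathbb E\|\hat g\|^2\le Cv$. By Cauchy–Schwarz,
$$\mathbb E\langle r,\hat g\rangle\le C\sqrt v\,(m/M)^{1/2+\alpha}=CB^{-1/2}M^{-\alpha}.$$
So (9) holds again, and (7) shows that its last term is negligible.

*The second term in (d).* Put $\varepsilon=\Phi_n(M_*)$, and choose $M\ge M_*$ with $\phi_n(M)=\varepsilon$. Then
$$\varepsilon\le M^{-\alpha},\qquad\varepsilon\le Mm^{-1-2\alpha},\qquad\varepsilon^3\le M^{1-4\alpha}/n.$$
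Set $t=\lambda\varepsilon M^\alpha$ with $\lambda\le1/2$. The three inequalities give, in turn,
$$t\le\lambda,\qquad t^2(m/M)^{1+2\alpha}\le\lambda^2\varepsilon,\qquad t^4n/M\le\lambda^4\varepsilon.$$
Lemma 6 and Proposition 7 yield $\mathbb E\,\mathcal E(\hat h)\ge(c\lambda-C\lambda^2)\varepsilon-Cm^{-2\alpha}$. For a small constant $\lambda$, this is at least $c\varepsilon$ by (7).

*The third term in (d).* For any $M\ge(2N)^{1+1/k}$, apply Lemma 6 and Proposition 8 with $t=\lambda\phi_n(M)M^\alpha$. Since $1/M\le M^{-2\alpha}$,
$$\mathbb E\,\mathcal E(\hat h)\ge(c_k\lambda-C_k\lambda^4)\phi_n(M)-C_kM^{-2\alpha}.$$
Because $\phi_n(M)\ge M^{-4\alpha/3}$, this is at least $c_k\phi_n(M)$ for a small $\lambda=\lambda(k)$ and large $N$. Maximizing over $M$ and using (8) gives $c_kN^{-\alpha/k}\Phi_n(N)$. Choose $k\ge\alpha/\epsilon$.

*The remaining terms in (b) and (c).* For frozen learners, the last two arguments apply with $n=0$. In that case $\phi_n(M)$ and $\Phi_n(M)$ are replaced by $M^{-\alpha}$, and $M_*$ by $\bar M$. They give $cm^{-\theta}$ and $c_\epsilon N^{-\alpha-\epsilon}$. ∎

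### Proof of Corollary 10

Sufficiency is Theorem 9(b). For necessity, $\alpha\le1/2$ implies
$$\Phi_n(M)\ge\min\{M^{-\alpha},(M^{2\alpha}n)^{-1/3}\}.$$
So $\Phi_n(M)\ge n^{-1+c}$ for some $c>0$ whenever $M=O(n^{\beta''})$ with $\beta''<1/\alpha$. If $\beta'<1/\alpha$, this applies to $M=N$. If $\beta<1/\theta$, it applies to $M=M_*\le m^{\theta/\alpha}$. In either case, Theorem 9(d) with a small $\epsilon$ rules out the rate $\widetilde O(1/n)$. ∎

## B Approximation Tools

The next lemma follows the approach of [15]. We prove it because we need the weights to be piecewise polynomial.

**Lemma B.1.** *Let $X_1,\dots,X_J$ be independent with density $p\ge1/2$, where $J\ge2$, and suppose $M_{i_0}\ge J$. There are functions $w_1,\dots,w_J\in V_{i_0}$, computed from the inputs and permuted along with them, and a radius function $\rho$, symmetric in the inputs, with the following properties.*

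*(i) $\sum_j|w_j(x)|\le C$, and $w_j(x)=0$ unless $\|x-X_j\|_\infty\le\rho(x)$.*

*(ii) $|g(x)-\sum_jw_j(x)g(X_j)|\le C\rho(x)^s$ for all $g\in2\mathcal G$.*

*(iii) For each $a>0$, $\sup_x\mathbb E\rho(x)^a\le C_aJ^{-a/D}$ and $\mathbb E\|\rho\|_\infty^a\le C_a(\log J/J)^{a/D}$.*

*Proof.* Since $\mathcal P$ is finite-dimensional, there is an integer $k_0$ with this property: when a cube $Q$ is split into $k_0^D$ equal subcubes, each $P\in\mathcal P$ oscillates by at most $\frac12\sup_Q|P|$ on each subcube.

Call $Q$ *full* if each of its subcubes contains an input. In that case, select the lexicographically first input in each subcube. Then $\sup_Q|P|$ is at most twice the maximum of $|P|$ over the selected points. So the least squares fit from $\mathcal P$ at these points is unique, is linear in the data, and reproduces $\mathcal P$. Its supremum on $Q$ is at most $2k_0^{D/2}$ times the largest absolute data value.

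For each $x$, take the smallest full dyadic cube of side at least $2^{-i_0}$ that contains $x$. Let $\rho(x)$ be its side, and let $w_j(x)$ be the weights of its least squares fit at $x$. If there is no such cube, set $\rho(x)=2$ and $w_j(x)=0$. The chosen cube is the same throughout each dyadic cube of side $2^{-i_0}$, so $w_j\in V_{i_0}$. Claim (i) is immediate, and (ii) follows by subtracting a Taylor polynomial of $g$.

Let $0\le i\le i_0$. If $\rho(x)>2^{-i}$, then the dyadic cube of side $2^{-i}$ containing $x$ is not full. Therefore
$$\mathbb P(\rho(x)>2^{-i})\le Ce^{-cJ/M_i},\qquad\mathbb P(\|\rho\|_\infty>2^{-i})\le\min\{1,CM_ie^{-cJ/M_i}\}.$$
Multiplying by $2^{-(i-1)a}$, summing over $i$, and adding $2^{-i_0a}\le J^{-a/D}$ proves (iii). ∎
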